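\documentclass[10pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Bcal}{\mathcal{B}}
\DeclareMathOperator{\Diag}{Diag}

\begin{document}

\title{Exact Hessian Imitation with Two Auxiliary Losses\\ and the Sharp H\"older Exponent $3-2\sqrt2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The existence of auxiliary losses for Hessian imitation is studied. The LEHI method of Zhu et al.\ scales its steps using an auxiliary loss whose squared partial derivatives should equal the diagonal of the Hessian of the training loss. It is shown that, for cross-entropy with three or more classes, no continuously differentiable function has this property, even up to a constant factor. However, \emph{two} auxiliary losses suffice, regardless of the number of outputs. For every loss whose Hessian diagonal is positive and Lipschitz continuous on a compact set of predictions, a pair is constructed whose squared partial derivatives add up to that diagonal exactly. The gradients of the pair are H\"older continuous with exponent $3-2\sqrt2$. This exponent is optimal: cross-entropy with four or more classes admits no pair with a larger one. It is also shown that infinitely differentiable imitation can require more than half as many auxiliary losses as there are outputs, whereas for cross-entropy five explicit ones are enough on any bounded set.
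\end{abstract}

\section{Introduction}\label{sec.introduction}

Diagonal-scaling methods such as Adam \cite{Adam} divide each component of a step by the root of a running average of squared gradient components. These squares are often read as curvature estimates, although in general they are not \cite{KBH}. Zhu et al.\ \cite{LEHI} recently proposed a remedy, called LEHI, that keeps the form of Adam and changes the function whose gradient is squared. Given a loss $\ell$ of a vector $p\in\R^q$ of predictions, one looks for an \emph{auxiliary loss} $z$ with $(\partial_j z)^2=\partial_j^2\ell$ for every output $j$. Backpropagating $z$ then carries second derivatives of $\ell$ to the parameters.

The approach depends on the availability of $z$. Exact formulas are given in \cite{LEHI} for squared error and binary cross-entropy, and an approximate one for multi-class cross-entropy. The authors assert that a suitable auxiliary loss can be derived for any differentiable loss, and they identify this derivation as the main challenge in using the method. The difficulty is that $z$ must solve $q$ nonlinear partial differential equations at once. One can allow $m$ auxiliary losses and add their squared derivatives, but a count of equations suggests that $m$ must then grow with $q$, which for a language model is the size of the vocabulary. This raises two questions. How many auxiliary losses are needed, and how smooth can they be?

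\subsection{Contributions}

We determine the least number of auxiliary losses that serves every loss, and the best regularity that is possible with this number. Throughout the paper, let
\begin{equation*}
  \alpha_*:=3-2\sqrt2=0.1715\ldots.
\end{equation*}
\begin{itemize}
  \item \emph{One is not enough.} Cross-entropy with $q\ge3$ classes has no continuously differentiable auxiliary loss, even if any fixed multiplicative error is tolerated (Theorem~\ref{th.one}).
  \item \emph{Two are enough.} For every $q$, every loss with a positive, Lipschitz Hessian diagonal is imitated exactly on compact sets by a pair of class $C^{1,\alpha_*}$ (Theorem~\ref{th.two}). The pair also removes, in a limit, the cross terms that arise when a minibatch gradient is squared (Corollary~\ref{cor.gn}).
  \item \emph{The exponent is sharp.} For cross-entropy with $q\ge4$ classes, there is no such pair of class $C^{1,\alpha}$ for any $\alpha>\alpha_*$ (Theorem~\ref{th.sharp}).
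  \item \emph{Smoothness has a price.} Some strongly convex losses need more than $q/2$ smooth auxiliary losses. Cross-entropy needs at most five on any bounded set (Theorem~\ref{th.smooth}).
\end{itemize}
The second and third items together are our main result. They locate the threshold between flexibility and rigidity for this system exactly, and they decide the endpoint. These are existence and regularity results; we make no claim about the convergence rate of LEHI. Earlier work is discussed in \S\ref{sec.literature}, the construction and the theorems are stated in \S\ref{sec.development}, and open questions are listed in \S\ref{sec.conclusion}. The appendices contain complete proofs.

\section{Literature Review}\label{sec.literature}

Curvature can be estimated by backpropagating a random vector whose covariance is the Hessian of the loss. This is the idea behind curvature propagation \cite{MSS} and the Gauss--Newton--Bartlett estimator of Sophia \cite{Sophia}. Another option for cross-entropy is to simplify the curvature model itself \cite{KZ}. Automatic differentiation can propagate any vector, whether or not it is a gradient, so our negative results do not restrict such schemes. They concern the proposal of \cite{LEHI} that the vector be the gradient of a fixed function of the predictions. For a scalar exponential family, that function is the classical variance-stabilizing transformation. Its full-matrix analogue need not exist in higher dimensions \cite{Holland}.

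Matching the whole Hessian with $m$ auxiliary losses is the problem of isometrically immersing the metric $\nabla^2\ell$ in $\R^m$, and it requires $m\ge\operatorname{rank}\nabla^2\ell$. Matching only the diagonal has no such rank obstruction. Our construction uses the spirals of Nash \cite{Nash} and the corrugations of Kuiper \cite{Kuiper}, and it belongs to the method of convex integration \cite{Gromov}. Existence of a merely $C^1$ pair is in the spirit of those works. H\"older versions of the Nash--Kuiper theorem go back to Borisov \cite{Borisov}, who worked with analytic data, and to Conti, De Lellis, and Sz\'ekelyhidi \cite{CDS}. We reach the endpoint exponent by iterating on shrinking complex strips with analytically smoothed data, a device familiar from the work of Moser \cite{Moser}. For $q=m=2$, our equations can be written as a one-dimensional system of conservation laws, and convex integration has produced continuous solutions of certain systems of that kind \cite{CVY}.

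Sharp H\"older thresholds are known for a few problems of this type. Examples are the exponent $1/3$ for energy conservation in the Euler equations \cite{CET,Isett} and the exponent $1/2$ for isometric embeddings of polar caps \cite{DI}. The rigidity halves of those results use commutator estimates. Ours uses a dyadic expansion in the manner of Young's integral \cite{Young}, applied in two coordinate directions with independent scales, followed by a bootstrap between the two directions. We are not aware of an earlier sharp threshold for the system studied here.

\section{Auxiliary Loss Development}\label{sec.development}

We write $[q]:=\{1,\dots,q\}$, $\partial_j:=\partial/\partial p_j$, and $\|\cdot\|$ for the Euclidean norm. A map is of class $C^{1,\alpha}$ if its first derivatives are H\"older continuous with exponent $\alpha\in(0,1]$. For a vector $v=(v_1,v_2)$ we write $v^\perp:=(-v_2,v_1)$.

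\subsection{Composite Objective Function}

Consider the objective $\ell(p(w,x),y)$, where $w\in\R^d$ holds the trainable parameters, $(x,y)$ is an example, and $p(w,x)\in\R^q$ is the prediction. With $A:=\nabla_wp(w,x)\in\R^{d\times q}$, the generalized Gauss--Newton matrix is $A\nabla^2_{pp}\ell A^T$. We fix the label $y$, drop it from the notation, and set $h_j:=\partial_j^2\ell$.

A continuously differentiable map $z=(z_1,\dots,z_m)$ \emph{imitates} $\ell$ on a set $\Pcal\subseteq\R^q$ if
\begin{equation}\label{eq.imitate}
  \|\partial_jz(p)\|^2=\sum_{r=1}^m(\partial_jz_r(p))^2=h_j(p)\quad\text{for all } j\in[q]\text{ and }p\in\Pcal.
\end{equation}
For $m=1$ this is the condition in \cite[Appendix~A]{LEHI}. For general $m$, one accumulates the sum of the $m$ squared auxiliary gradients. When $m=2$, a single backward pass of $z_1\pm z_2$ with a random sign gives the same sum in expectation.

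\subsection{Canonical Loss Type}

Our main example is multi-class cross-entropy, for which
\begin{equation}\label{eq.ce}
  \ell(p)=-y^Tp+\log\sum_{k=1}^qe^{p_k},\qquad h_j=\sigma_j(1-\sigma_j),\qquad \sigma_j:=\frac{e^{p_j}}{\sum_{k=1}^q e^{p_k}}.
\end{equation}
The auxiliary loss suggested in \cite{LEHI} is $\sum_j\arcsin(2\sigma_j-1)$, whose derivative is approximated there by dropping cross terms. These terms matter: the function is symmetric and invariant under a common shift of the logits, so its gradient vanishes at $p=0$. The next theorem, proved in Appendix~\ref{app.one}, shows that no other formula can succeed.

\begin{theorem}\label{th.one}
  Let $\ell$ be the loss \eqref{eq.ce} with $q\ge3$. No single auxiliary loss imitates $\ell$ on a nonempty open set. Moreover, if $R\ge\log q$ and a real-valued $C^1$ function $z$ satisfies
  \begin{equation*}
    \sqrt{h_j}\le|\partial_jz|\le\kappa\sqrt{h_j}\quad\text{on }[-R,R]^q\text{ for all }j\in[q],
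  \end{equation*}
  then $\kappa\ge R/7$.
\end{theorem}

\subsection{Algorithm and Theorems}

Now let $\ell$ be any loss for which the $h_j$ are Lipschitz continuous on $\Pcal$ and lie between two positive constants there. Extend each $\sqrt{h_j}$ from $\Pcal$ to a Lipschitz function $a_j$ on $\R^q$ with the same bounds. Given parameters $\lambda>1$ and $K\ge1$, define for $n\ge0$
\begin{equation}\label{eq.parameters}
  b:=1+\tfrac1{\sqrt2},\qquad \lambda_n:=\lambda^{b^n},\qquad \delta_n:=K\lambda_n^{-1/b},
\end{equation}
along with the smoothed functions
\begin{equation}\label{eq.smoothing}
  a_{j,n}(p):=\Big(\frac{\lambda_n^2}{\pi}\Big)^{q/2}\int_{\R^q}\exp\Big(-\lambda_n^2\sum_{k=1}^q(p_k-\xi_k)^2\Big)a_j(\xi)\,d\xi.
\end{equation}
Algorithm~\ref{alg.pair} generates maps $z^{(n)}:\R^q\to\R^2$ for which $\|\partial_jz^{(n)}\|^2$ falls short of $h_j$ by about $\delta_n$. Each iteration adds one wave per output. To leading order, the $j$th wave changes only the $j$th partial derivative, so all $q$ equations can be corrected at once in the same two-dimensional target.

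\begin{algorithm}[ht]
  \caption{Construction of a pair of auxiliary losses}
  \label{alg.pair}
  \begin{algorithmic}[1]
    \REQUIRE $\lambda$ and $K$, with $\lambda_n$, $\delta_n$, and $a_{j,n}$ given by \eqref{eq.parameters}--\eqref{eq.smoothing}
    \STATE set $z^{(0)}\gets\lambda^{-1}\sum_{j\in[q]}(a_{j,0}^2-\delta_0)^{1/2}\,(\sin(\lambda p_j),-\cos(\lambda p_j))$
    \FOR{$n=0,1,2,\dots$}
      \STATE set $v_j\gets\partial_jz^{(n)}$ and $t_j\gets\lambda_{n+1}p_j$ for all $j\in[q]$
      \STATE set $s_j\gets(a_{j,n}^2-\delta_{n+1}-v_j\cdot v_j)^{1/2}/(v_j\cdot v_j)^{1/2}$ for all $j\in[q]$
      \STATE set $z^{(n+1)}\gets z^{(n)}+\lambda_{n+1}^{-1}\sum_{j\in[q]}\big(\sqrt2\,s_j\sin(t_j)\,v_j^\perp-\tfrac14s_j^2\sin(2t_j)\,v_j\big)$
    \ENDFOR
  \end{algorithmic}
\end{algorithm}

The two halves of our main result are proved in Appendices~\ref{app.two} and~\ref{app.sharp}.

\begin{theorem}\label{th.two}
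  Suppose that $h_1,\dots,h_q$ are Lipschitz continuous on $\Pcal\subseteq\R^q$ and lie between two positive constants there. Then there is $K$ such that, for all sufficiently large $\lambda$, Algorithm~\ref{alg.pair} is well defined and its iterates converge uniformly, together with their first derivatives, to a map $z:\R^q\to\R^2$ of class $C^{1,\alpha_*}$ that imitates $\ell$ on $\Pcal$. In addition,
  \begin{equation}\label{eq.close}
    \Big\|\partial_jz(p)-\sqrt{h_j(p)}\,(\cos(\lambda p_j),\sin(\lambda p_j))\Big\|\le\lambda^{-1/4}\quad\text{for all }j\in[q]\text{ and }p\in\Pcal.
  \end{equation}
\end{theorem}

\begin{theorem}\label{th.sharp}
  Let $\ell$ be the loss \eqref{eq.ce} with $q\ge4$. There is an open ball $\Bcal\subset\R^q$ such that, for every $\alpha>\alpha_*$, no map $z:\Bcal\to\R^2$ of class $C^{1,\alpha}$ imitates $\ell$ on $\Bcal$.
\end{theorem}

Thus, on every sufficiently large cube $[-R,R]^q$, cross-entropy with $q\ge4$ is imitated by two auxiliary losses of class $C^{1,\alpha}$ \emph{if and only if} $\alpha\le3-2\sqrt2$.

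The following informal calculation explains the exponent. A gradient that is $\alpha$-H\"older can carry a wave of amplitude $\mu^{-\alpha}$ at frequency $\mu$. Suppose that a defect at frequency $\lambda$ is removed by waves of frequency $\lambda^b$ and amplitude $\lambda^{-\alpha b}$. Each wave disturbs the other equations by $\lambda^{-\alpha b}\lambda^{1-b}$. The next waves can remove this new defect if it is at most their squared amplitude $\lambda^{-2\alpha b^2}$. This requires $\alpha\le(b-1)/(2b^2-b)$, and the maximum of the right-hand side over $b>1$ is $\alpha_*$. Theorem~\ref{th.sharp} says that no other construction does better.

Condition \eqref{eq.imitate} alone does not control the products between different outputs and different examples that appear when a minibatch gradient is squared. For instance, with the choice $z=\sum_jp_j$ for squared error and the normalization $N^{-1/2}$ of \cite{LEHI}, a minibatch of $N$ independent examples contributes an extra term equal to $N-1$ times the square of the mean auxiliary gradient. The oscillation in \eqref{eq.close} removes such terms.

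\begin{corollary}\label{cor.gn}
  In the setting of Theorem~\ref{th.two}, suppose that the $h_j$ do not depend on the label. Fix $w$ and $N$, let $x$ be a random input, and set $P:=p(w,x)$ and $A:=\nabla_wp(w,x)$. Suppose that $P\in\Pcal$ almost surely, that $A$ is square integrable, and that each $P_j$ and each $P_j-P_k$ with $j\ne k$ has a density. For independent copies $(P^{(i)},A^{(i)})$, let $\tilde g_r:=N^{-1/2}\sum_{i=1}^NA^{(i)}\nabla z_r(P^{(i)})$. Then
  \begin{equation*}
    \lim_{\lambda\to\infty}\E\big[\tilde g_1\tilde g_1^T+\tilde g_2\tilde g_2^T\big]=\E\big[A\Diag(h_1(P),\dots,h_q(P))A^T\big].
  \end{equation*}
\end{corollary}

For squared error and binary cross-entropy, the limit is exactly the expected Gauss--Newton matrix. For \eqref{eq.ce}, twice the limit majorizes that matrix, because $\nabla^2\ell$ is diagonally dominant.

Our last theorem, proved in Appendix~\ref{app.smooth}, describes what happens if one insists on smooth auxiliary losses. In general the count of equations is then correct up to a factor of two, but cross-entropy is an exception.

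\begin{theorem}\label{th.smooth}
  Let $q\ge2$.
  \begin{enumerate}
    \item[(a)] There is a $C^\infty$ strongly convex loss on $\R^q$ such that every map of class $C^q$ that imitates it near the origin has $m>q/2$ components.
    \item[(b)] For every $\tau\in(0,1)$, the loss \eqref{eq.ce} is imitated on $\{p:\max_j\sigma_j<\tau\}$ by five $C^\infty$ auxiliary losses. Every point of $\R^q$ has a neighborhood on which three suffice.
  \end{enumerate}
\end{theorem}

\section{Conclusion}\label{sec.conclusion}

We have shown that exact Hessian imitation is impossible with one auxiliary loss for the standard multi-class loss, and that it is possible with two for every loss with a positive, Lipschitz Hessian diagonal on a compact set. The best H\"older exponent that can be guaranteed for the gradients of the pair is $3-2\sqrt2$. It is attained, and cross-entropy is a worst case. We have not determined the optimal exponent for cross-entropy with exactly three classes, nor the best exponent for general losses when a fixed number $m\ge3$ of auxiliary losses is allowed. Whether the auxiliary losses constructed here improve training in practice is also untested.

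\appendix

\section{Loss Function Derivations}

For the loss \eqref{eq.ce} and distinct indices $j,k,l$, the rule $\partial_k\sigma_j=-\sigma_j\sigma_k$ gives
\begin{equation}\label{eq.dh}
  \partial_kh_j=-\sigma_j\sigma_k(1-2\sigma_j)\quad\text{and}\quad \partial_l\partial_kh_j=2\sigma_j\sigma_k\sigma_l(1-3\sigma_j).
\end{equation}

\subsection{One Auxiliary Loss}\label{app.one}

The following lemma will be used again in Appendix~\ref{app.sharp}.

\begin{lemma}\label{lem.independent}
  Let $q\ge3$, and let $z$ imitate the loss \eqref{eq.ce} on an open set $U$. For $j\ne k$, the vectors $\partial_jz$ and $\partial_kz$ are linearly independent on an open dense subset of $U$.
\end{lemma}
\begin{proof}
  Openness follows from continuity. Suppose that, say, $\partial_1z$ and $\partial_2z$ are dependent throughout a ball. Then $\partial_1z=\sqrt{h_1}\,e$ and $\partial_2z=\varsigma\sqrt{h_2}\,e$ there, with a continuous unit vector $e$ and a constant sign $\varsigma$. On any slice on which $p_3,\dots,p_q$ are fixed, one has $dz=e\,\omega$, where
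  \begin{equation*}
    \omega:=\sqrt{h_1}\,dp_1+\varsigma\sqrt{h_2}\,dp_2
  \end{equation*}
  is smooth and nowhere zero. Near any point of the slice there are smooth coordinates $(\phi,\psi)$ in which $\omega=g\,d\phi$ with $g>0$. In these coordinates $\partial_\psi z=0$. Hence $z$ depends on $\phi$ alone, and so does $g=\|\partial_\phi z\|$. It follows that $\omega$ is closed, that is, $\partial_2\sqrt{h_1}=\varsigma\,\partial_1\sqrt{h_2}$ throughout the ball.

  Squaring this identity and using \eqref{eq.dh} with $(1-2\sigma_j)^2=1-4h_j$, one obtains $h_1=h_2$, or $(\sigma_1-\sigma_2)(1-\sigma_1-\sigma_2)=0$. Since $q\ge3$, the second factor is positive. Thus $p_1=p_2$ throughout a ball, which is absurd.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th.one}]
  The first claim follows from Lemma~\ref{lem.independent}, since two scalars are never linearly independent.

  For the second, each $\partial_jz$ is continuous and nonzero on the cube, so it has a constant sign. Two of these signs agree, and we may assume that $\partial_1z>0$ and $\partial_2z>0$. Fix $p_3=\dots=p_q=-R$ and regard $z$ as a function of $(p_1,p_2)$. At $(t,t)$ with $t\in[0,R]$ one has $\sigma_1=\sigma_2\in[\frac13,\frac12]$, because $(q-2)e^{-R}\le1$. Therefore
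  \begin{equation*}
    z(R,R)-z(0,0)\ge\tfrac{2\sqrt2}{3}R.
  \end{equation*}
  On the other hand, $\partial_j\sigma_j=h_j$, so the integral of $\sqrt{h_j}$ along any segment parallel to the $j$th axis is at most $\int_0^1(s(1-s))^{-1/2}ds=\pi$. The path through $(R,0)$ thus gives $z(R,R)-z(0,0)\le2\pi\kappa$. Hence $\kappa\ge\sqrt2R/(3\pi)\ge R/7$.
\end{proof}

\subsection{Smooth Auxiliary Losses}\label{app.smooth}

\begin{proof}[Proof of Theorem~\ref{th.smooth}]
  (a) For $S\subseteq[q]$ let $\partial_S:=\prod_{k\in S}\partial_k$. If $z$ is of class $C^q$ and $j\in S$, then applying $\partial_{S\setminus\{j\}}$ to \eqref{eq.imitate} gives
  \begin{equation*}
    \partial_j\partial_S\ell(0)=\sum_{T\subseteq S\setminus\{j\}}\partial_{T\cup\{j\}}z(0)\cdot\partial_{S\setminus T}z(0).
  \end{equation*}
  The left-hand sides are $q2^{q-1}$ distinct partial derivatives of $\ell$. The right-hand sides are polynomials in the $m(2^q-1)$ components of the vectors $\partial_Tz(0)$ with $T\ne\emptyset$. If $m\le q/2$, there are fewer variables than equations, so the attainable left-hand sides form a set of measure zero. Now take
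  \begin{equation*}
    \ell(p)=\tfrac12\|p\|^2+\psi(p)\sum_{S\subseteq[q]}\sum_{j\in S}c_{S,j}\,p_j\prod_{k\in S}p_k,
  \end{equation*}
  where $\psi$ is smooth, compactly supported, and equal to one near the origin. The left-hand sides are an invertible affine function of $c$. Almost every sufficiently small $c$ therefore gives a strongly convex loss with the stated property.

  (b) Let $L(p):=\log\sum_ke^{p_k}$, so that $\partial_jL=\sigma_j$. For $t<0$ define
  \begin{equation*}
    \Phi(t):=\arcsin(e^{t/2})+\sqrt{e^t(1-e^t)},\quad\text{which satisfies}\quad\Phi'(t)^2=e^t(1-e^t).
  \end{equation*}
  Given $c\in\R$, $\lambda>0$, and a smooth real function $\chi$, put $r(t):=\chi(t)e^{-t/2}$. On the set $\{\max_jp_j<c\}$ define the complex-valued function
  \begin{equation*}
    \zeta_c(p):=\lambda^{-1}r(L-c)\exp\Big(\mathrm{i}\lambda\sum_{k=1}^q\Phi(p_k-c)\Big).
  \end{equation*}
  With $t=L-c$ one has $e^{p_j-c}=\sigma_je^t$, and hence
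  \begin{equation}\label{eq.twist}
    |\partial_j\zeta_c|^2=\chi(t)^2\sigma_j-\big(\chi(t)^2e^t-\lambda^{-2}r'(t)^2\big)\sigma_j^2.
  \end{equation}

  Write $\tau=e^{-3\eta}$. Choose $\chi$ with compact support in $(\eta,3\eta)$ such that $\sum_{n\in\mathbb Z}\chi(t-n\eta)^2=1$ for all $t$. If $\max_j\sigma_j<\tau$ and $L-n\eta<3\eta$, then $\max_jp_j<n\eta$. Thus $\zeta_{n\eta}$, extended by zero, is smooth on $\{\max_j\sigma_j<\tau\}$. Set
  \begin{equation*}
    z_1+\mathrm{i}z_2:=\sum_{n\text{ even}}\zeta_{n\eta},\qquad z_3+\mathrm{i}z_4:=\sum_{n\text{ odd}}\zeta_{n\eta},\qquad z_5:=\int_0^{L}\sqrt{G(t)}\,dt,
  \end{equation*}
  where
  \begin{equation*}
    G(t):=\sum_{n\in\mathbb Z}\big(\chi(t-n\eta)^2e^{t-n\eta}-\lambda^{-2}r'(t-n\eta)^2\big)-1.
  \end{equation*}
  One has $G\ge e^\eta-1-2\lambda^{-2}\max|r'|^2>0$ for large $\lambda$. Terms of equal parity have disjoint supports, so \eqref{eq.twist} gives
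  \begin{equation*}
    \|\partial_jz\|^2=\sigma_j-(G(L)+1)\sigma_j^2+G(L)\sigma_j^2=h_j.
  \end{equation*}

  Near a given point $\bar p$, choose instead $\chi\equiv1$ and $c$ with $\max_j\bar p_j<c<L(\bar p)$. Use the real and imaginary parts of $\zeta_c$, together with a function of $t=L-c$ whose squared derivative is $e^t-1-e^{-t}/(4\lambda^2)$. This quantity is positive near $\bar p$ for large $\lambda$, and \eqref{eq.twist} again gives \eqref{eq.imitate}.
\end{proof}

\section{Proof of Theorem~\ref{th.two}}\label{app.two}

In this appendix, $C$ denotes constants that depend only on $q$ and on the bounds and Lipschitz constants of the $a_j$. In particular, they do not depend on $n$, $K$, or $\lambda$. The number $b$ satisfies $b+\frac1{2b}=2$ and $\frac1{2b^2}=\alpha_*$. Consequently,
\begin{equation}\label{eq.identities}
  \delta_{n+1}=\frac K{\lambda_n},\qquad \sqrt{\delta_n}\,\frac{\lambda_n}{\lambda_{n+1}}=\frac{\sqrt K}{\lambda_n},\qquad\sqrt{\delta_n}=\sqrt K\,\lambda_{n+1}^{-\alpha_*}.
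\end{equation}
Given $K$, we always take $\lambda$ so large that $\delta_0$ is as small as needed and, for all $n\ge0$,
\begin{equation}\label{eq.large}
  \lambda_{n+1}\ge2\lambda_n,\qquad\delta_{n+1}\le\delta_n/4,\qquad\delta_n^2\le1/\lambda_n.
\end{equation}
The last inequality can be arranged because $2/b>1$.

We work on the complex strips
\begin{equation*}
  \Omega_n:=\{p\in\mathbb C^q:|\operatorname{Im}p_k|<1/\lambda_n\text{ for all }k\in[q]\},
\end{equation*}
and write $\|g\|_n$ for the supremum of the norm of $g$ over $\Omega_n$. The dot product is extended \emph{bilinearly} to $\mathbb C^2$, so that $v\cdot v^\perp=0$ and $v^\perp\cdot v^\perp=v\cdot v$ still hold. For $g$ holomorphic on $\Omega_n$, Cauchy's estimate gives
\begin{equation}\label{eq.cauchy}
  \|\partial_kg\|_{n+1}\le2\lambda_n\|g\|_n.
\end{equation}

The first lemma records the properties of the smoothing.

\begin{lemma}\label{lem.smoothing}
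  Each $a_{j,n}$ is entire and real on $\R^q$. For $p\in\Omega_n$ and $k\in[q]$,
  \begin{equation*}
    |a_{j,n}(p)-a_j(\operatorname{Re}p)|\le C/\lambda_n\quad\text{and}\quad|\partial_ka_{j,n}(p)|\le C.
  \end{equation*}
\end{lemma}
\begin{proof}
  The kernel in \eqref{eq.smoothing} is entire in $p$ and has integral one for every complex $p$. For $p\in\Omega_n$, its modulus is at most $e^q$ times the kernel at $\operatorname{Re}p$. The first bound follows by integrating $|a_j(\xi)-a_j(\operatorname{Re}p)|\le C\|\xi-\operatorname{Re}p\|$ against this majorant. The second follows after an integration by parts, since the weak derivatives of $a_j$ are bounded.
\end{proof}

The second lemma is the induction.

\begin{lemma}\label{lem.induction}
  There is $K$ such that the following holds for all sufficiently large $\lambda$. For all $n\ge0$, the map $z^{(n)}$ is well defined, holomorphic on $\Omega_n$, and real on $\R^q$, and for all $j\in[q]$,
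  \begin{align}
    \|\partial_jz^{(n)}\cdot\partial_jz^{(n)}-a_{j,n}^2+\delta_n\|_n&\le\delta_n/2,\label{eq.defect}\\
    \|\partial_jz^{(n)}-\partial_jz^{(0)}\|_n&\le1,\label{eq.bounded}\\
    \|\partial_jz^{(n+1)}-\partial_jz^{(n)}\|_{n+1}&\le C\sqrt{\delta_n}.\label{eq.increment}
  \end{align}
\end{lemma}
\begin{proof}
  All square roots are principal ones. By Lemma~\ref{lem.smoothing}, the real part of $a_{j,0}^2-\delta_0$ is at least $1/C$ on $\Omega_0$. Its square root is therefore holomorphic there, and it and its first derivatives are bounded by $C$. The functions $\sin(\lambda p_j)$ and $\cos(\lambda p_j)$ are also bounded on $\Omega_0$. Hence
  \begin{equation}\label{eq.base}
    \big\|\partial_jz^{(0)}-(a_{j,0}^2-\delta_0)^{1/2}(\cos(\lambda p_j),\sin(\lambda p_j))\big\|_0\le C/\lambda.
  \end{equation}
  In particular $\|\partial_jz^{(0)}\|_0\le C$. For $n=0$, the left-hand side of \eqref{eq.defect} is at most $C/\lambda$, which is at most $\delta_0/2$ for large $\lambda$. The bound \eqref{eq.bounded} is trivial for $n=0$.

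  Now suppose that \eqref{eq.defect} and \eqref{eq.bounded} hold up to index $n$, and that \eqref{eq.increment} holds for smaller indices. In the notation of Algorithm~\ref{alg.pair}, one has $\|v_j\|_n\le C$. By \eqref{eq.defect} and Lemma~\ref{lem.smoothing}, the real part of $v_j\cdot v_j$ is at least $1/C$ on $\Omega_n$. By \eqref{eq.defect} and \eqref{eq.large}, the function $a_{j,n}^2-\delta_{n+1}-v_j\cdot v_j$ lies within $\frac34\delta_n$ of $\delta_n$ on $\Omega_n$. Thus $s_j$ is holomorphic on $\Omega_n$ and real on $\R^q$, with
  \begin{equation}\label{eq.s}
    \|s_j\|_n\le C\sqrt{\delta_n}\quad\text{and}\quad(1+s_j^2)\,v_j\cdot v_j=a_{j,n}^2-\delta_{n+1}.
  \end{equation}
  So $z^{(n+1)}$ is well defined. Differentiating it gives $\partial_jz^{(n+1)}=u_j+r_j$, where
  \begin{equation*}
    u_j:=\big(1-\tfrac12s_j^2\cos(2t_j)\big)v_j+\sqrt2\,s_j\cos(t_j)\,v_j^\perp
  \end{equation*}
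  and
  \begin{equation*}
    r_j:=\frac1{\lambda_{n+1}}\sum_{k\in[q]}\Big(\sqrt2\sin(t_k)\,\partial_j(s_kv_k^\perp)-\tfrac14\sin(2t_k)\,\partial_j(s_k^2v_k)\Big).
  \end{equation*}
  The trigonometric factors are bounded by $e^2$ on $\Omega_{n+1}$. By \eqref{eq.cauchy}, \eqref{eq.s}, and \eqref{eq.identities},
  \begin{equation}\label{eq.r}
    \|r_j\|_{n+1}\le C\sqrt{\delta_n}\,\lambda_n/\lambda_{n+1}=C\sqrt K/\lambda_n.
  \end{equation}
  Together with $\|u_j-v_j\|_{n+1}\le C\sqrt{\delta_n}$, this proves \eqref{eq.increment}. Summing the increments and using \eqref{eq.large} gives $\|\partial_jz^{(n+1)}-\partial_jz^{(0)}\|_{n+1}\le2C\sqrt{\delta_0}\le1$, which is \eqref{eq.bounded} at index $n+1$.

  It remains to bound the new defect. Since $2\cos^2t-\cos(2t)=1$,
  \begin{equation*}
    u_j\cdot u_j=\big(1+s_j^2+\tfrac14s_j^4\cos^2(2t_j)\big)\,v_j\cdot v_j.
  \end{equation*}
  By \eqref{eq.s}, this differs from $a_{j,n}^2-\delta_{n+1}$ by at most $C\delta_n^2$ on $\Omega_{n+1}$. Lemma~\ref{lem.smoothing} gives $\|a_{j,n+1}^2-a_{j,n}^2\|_{n+1}\le C/\lambda_n$. Combining these bounds with \eqref{eq.r} and \eqref{eq.large}, one obtains
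  \begin{equation*}
    \|\partial_jz^{(n+1)}\cdot\partial_jz^{(n+1)}-a_{j,n+1}^2+\delta_{n+1}\|_{n+1}\le C\Big(\frac{\sqrt K}{\lambda_n}+\delta_n^2+\frac1{\lambda_n}\Big)\le\frac{3C}{\sqrt K}\,\delta_{n+1}.
  \end{equation*}
  This constant $C$ is independent of $K$. Choosing $K\ge36C^2$ yields \eqref{eq.defect} at index $n+1$.
\end{proof}

We can now pass to the limit.

\begin{proof}[Proof of Theorem~\ref{th.two}]
  On $\R^q$ one has $\|z^{(n+1)}-z^{(n)}\|\le C\sqrt{\delta_n}/\lambda_{n+1}$. With \eqref{eq.increment}, this shows that the iterates and their first derivatives converge uniformly. Let $z$ be the limit. By \eqref{eq.defect} and Lemma~\ref{lem.smoothing}, $\|\partial_jz\|^2=a_j^2$ on $\R^q$, which gives \eqref{eq.imitate} on $\Pcal$. By \eqref{eq.base} and \eqref{eq.increment}, the left-hand side of \eqref{eq.close} is at most $C\sqrt{\delta_0}=C\sqrt K\lambda^{-1/(2b)}$. This is below $\lambda^{-1/4}$ for large $\lambda$, because $b<2$.

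  For $n\ge1$ let $g_n:=\partial_jz^{(n)}-\partial_jz^{(n-1)}$. By \eqref{eq.increment} and \eqref{eq.identities}, $\|g_n\|_n\le C\sqrt K\lambda_n^{-\alpha_*}$. For real points $p$ and $p'$ at distance $\varrho>0$, \eqref{eq.cauchy} then gives
  \begin{equation*}
    \sum_{n\ge1}\|g_n(p)-g_n(p')\|\le C\sqrt K\Big(\varrho\sum_{\lambda_n\le1/\varrho}\lambda_n^{1-\alpha_*}+\sum_{\lambda_n>1/\varrho}\lambda_n^{-\alpha_*}\Big)\le C\sqrt K\varrho^{\alpha_*}.
  \end{equation*}
  Here both sums are dominated by geometric series, since $\lambda_{n+1}\ge2\lambda_n$. Finally, $\partial_jz^{(0)}$ is bounded and Lipschitz on $\R^q$. Hence $z$ is of class $C^{1,\alpha_*}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor.gn}]
  Let $A_j$ be the $j$th column of $A$, and let $\mu_r:=\E[A\nabla z_r(P)]$. By independence,
  \begin{equation*}
    \sum_{r=1}^2\E[\tilde g_r\tilde g_r^T]=\sum_{j,k\in[q]}\E\big[(\partial_jz\cdot\partial_kz)(P)\,A_jA_k^T\big]+(N-1)\sum_{r=1}^2\mu_r\mu_r^T.
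  \end{equation*}
  The terms with $j=k$ add up to the claimed limit. By \eqref{eq.close}, up to errors that tend to zero, each term with $j\ne k$ equals
  \begin{equation*}
    \E\Big[\sqrt{h_j(P)h_k(P)}\,\cos(\lambda(P_j-P_k))\,A_jA_k^T\Big],
  \end{equation*}
  and $\mu_1+\mathrm{i}\mu_2$ equals $\sum_j\E[\sqrt{h_j(P)}\,e^{\mathrm{i}\lambda P_j}A_j]$. If $X$ is integrable and $Y$ has a density, then $\E[Xe^{\mathrm{i}\lambda Y}]\to0$, by conditioning on $Y$ and applying the Riemann--Lebesgue lemma. All of these terms therefore vanish in the limit.
\end{proof}

\section{Proof of Theorem~\ref{th.sharp}}\label{app.sharp}

The proof has an analytic part and an algebraic part. We first show that, above the exponent $\alpha_*$, a pair satisfying \eqref{eq.imitate} must have mixed second derivatives. This allows the equations to be differentiated. We then show that the differentiated equations are inconsistent for cross-entropy.

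The exponent enters only through the following lemma about sequences.

\begin{lemma}\label{lem.sequences}
  Let $\alpha\in(\alpha_*,1]$ and $M>0$. Suppose that the nonnegative sequences $\{X_j\}$ and $\{Y_j\}$ satisfy
  \begin{equation}\label{eq.recursion}
    X_j\le M+M\sum_{k\ge1}2^{-\alpha k}\min\{Y_k,2^{j-\alpha k}\}\quad\text{for all }j\ge0,
  \end{equation}
  and the same inequality with $X$ and $Y$ interchanged. Then both sequences are bounded by a constant that depends only on $\alpha$ and $M$.
\end{lemma}
\begin{proof}
  Call $\gamma\in[0,1]$ \emph{admissible} if all such pairs of sequences satisfy $\max\{X_j,Y_j\}\le C2^{\gamma j}$ for all $j$, with $C$ depending only on $(\gamma,\alpha,M)$. The second entry of the minimum shows that $1$ is admissible.

  Let $\gamma$ be admissible and let $\eta\in[0,1]$. Since $\min\{s,t\}\le s^{1-\eta}t^\eta$ for $s,t>0$, the sum in \eqref{eq.recursion} is at most a constant times
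  \begin{equation*}
    2^{\eta j}\sum_{k\ge1}2^{(\gamma-\alpha-\eta(\gamma+\alpha))k}.
  \end{equation*}
  The same holds with $X$ and $Y$ interchanged. Hence $\eta$ is admissible whenever $\eta>(\gamma-\alpha)/(\gamma+\alpha)$. Now
  \begin{equation*}
    \gamma-\frac{\gamma-\alpha}{\gamma+\alpha}=\frac{\gamma^2-(1-\alpha)\gamma+\alpha}{\gamma+\alpha},
  \end{equation*}
  and the numerator has discriminant $\alpha^2-6\alpha+1$, which is negative for $\alpha\in(\alpha_*,1]$. This difference therefore exceeds some $c>0$ for all $\gamma\in[0,1]$. So, if $\gamma$ is admissible, then so is $\max\{0,\gamma-c\}$. After finitely many steps, $0$ is admissible.
\end{proof}

The next lemma is the regularity result. It applies to any loss with a Lipschitz Hessian diagonal.

\begin{lemma}\label{lem.mixed}
  Let $\alpha\in(\alpha_*,1]$, and let $z$ be an $\R^2$-valued map of class $C^{1,\alpha}$ near $\bar p$ for which $\|\partial_1z\|^2$ and $\|\partial_2z\|^2$ are Lipschitz. If $\partial_1z(\bar p)$ and $\partial_2z(\bar p)$ are linearly independent, then, near $\bar p$, the map $\partial_1z$ is Lipschitz in $p_2$ and the map $\partial_2z$ is Lipschitz in $p_1$, uniformly in the other variables.
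\end{lemma}
\begin{proof}
  By independence, there are balls $U$ and $V$ centered at $\partial_1z(\bar p)$ and $\partial_2z(\bar p)$, and a constant $C_0\ge1$, such that
  \begin{equation}\label{eq.frame}
    \|\xi\|\le C_0(|u\cdot\xi|+|v\cdot\xi|)\quad\text{for all }u\in U,\ v\in V,\ \xi\in\R^2.
  \end{equation}
  Let $S:=\sum_{k\ge1}2^{-\alpha k}$, and fix $\varepsilon\in(0,1]$ with $\varepsilon C_0S\le\frac12$.

  Consider a cube of side $r$ centered at $\bar p$, and any square slice of it in the $(p_1,p_2)$ directions, with lower corner $p^0$. On $[0,1]^2$ define
  \begin{equation*}
    \zeta(x,y):=r^{-1}z\big(p^0+(rx,ry,0,\dots,0)\big),\qquad u:=\partial_x\zeta,\qquad v:=\partial_y\zeta.
  \end{equation*}
  Choose $r$ so small that, on every slice, $u$ takes values in $U$, $v$ takes values in $V$, both have $\alpha$-H\"older constant at most $\varepsilon$, and $\|u\|^2$ and $\|v\|^2$ are $1$-Lipschitz.

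  For $I=[x_0,x_1]$ and $J=[y_0,y_1]$ define the mixed difference quotient
  \begin{equation*}
    Q(I,J):=\frac{\zeta(x_1,y_1)-\zeta(x_0,y_1)-\zeta(x_1,y_0)+\zeta(x_0,y_0)}{|I|\,|J|}.
  \end{equation*}
  Let $F_{ij}$ be the maximum of $\|Q(I,J)\|$ over dyadic intervals with $|I|=2^{-i}$ and $|J|=2^{-j}$. Our goal is a uniform bound on $F_{ij}$. Introduce the finite quantities
  \begin{equation*}
    X_j:=\sum_{k\ge1}2^{-\alpha k}\min\{F_{kj},2^{j-\alpha k}\}\quad\text{and}\quad Y_i:=\sum_{k\ge1}2^{-\alpha k}\min\{F_{ik},2^{i-\alpha k}\}.
  \end{equation*}

  Fix dyadic intervals $I$ and $J=[y_0,y_1]$ of lengths $2^{-i}$ and $2^{-j}$, and set
  \begin{equation*}
    T(x):=\tfrac12\big(u(x,y_1)+u(x,y_0)\big)\quad\text{and}\quad D(x):=2^j\big(u(x,y_1)-u(x,y_0)\big).
  \end{equation*}
  Since $\|u\|^2$ is $1$-Lipschitz, $|T\cdot D|\le\frac12$. Let $E_k$ denote averaging over the dyadic intervals of length $2^{-k}$, and let $d_k:=E_k-E_{k-1}$. Orthogonality of martingale differences gives, on $I$,
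  \begin{equation}\label{eq.martingale}
    E_i(T\cdot D)=E_iT\cdot E_iD+\sum_{k>i}E_i(d_kT\cdot d_kD).
  \end{equation}
  The average of $D$ over any interval $I'$ is $Q(I',J)$. Moreover, each value of $d_kg$ is half the difference of the averages of $g$ over two adjacent dyadic intervals of length $2^{-k}$. Using these facts and the H\"older bound on $u$, one finds
  \begin{equation*}
    \|d_kT\|\le\varepsilon2^{-\alpha k}\quad\text{and}\quad\|d_kD\|\le\min\{F_{kj},2^{j-\alpha k}\}.
  \end{equation*}
  Let $\bar u$ be the average of $T$ over $I$, which lies in $U$ by convexity. Then \eqref{eq.martingale} gives $|\bar u\cdot Q(I,J)|\le\frac12+\varepsilon X_j$. Interchanging the two variables gives $\bar v\in V$ with $|\bar v\cdot Q(I,J)|\le\frac12+\varepsilon Y_i$. By \eqref{eq.frame},
  \begin{equation}\label{eq.F}
    F_{ij}\le C_0(1+\varepsilon X_j+\varepsilon Y_i)\quad\text{for all }i,j\ge0.
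  \end{equation}
  Substituting \eqref{eq.F} into the definition of $X_j$ yields
  \begin{equation*}
    X_j\le C_0S+\varepsilon C_0SX_j+C_0\sum_{k\ge1}2^{-\alpha k}\min\{Y_k,2^{j-\alpha k}\}.
  \end{equation*}
  Since $\varepsilon C_0S\le\frac12$, this implies \eqref{eq.recursion} with $M=2C_0\max\{1,S\}$. The same argument applies to $Y_i$. By Lemma~\ref{lem.sequences} and \eqref{eq.F}, the numbers $F_{ij}$ are bounded by a constant $C$ that is the same on every slice.

  Mixed differences are additive over rectangles, and $\zeta$ is continuous. Hence $\|Q(I,J)\|\le C$ for all intervals $I$ and $J$. Letting $|I|\to0$ shows that $u$ is $C$-Lipschitz in $y$, and letting $|J|\to0$ shows that $v$ is $C$-Lipschitz in $x$.
\end{proof}

We turn to the algebraic part. Call a positive probability vector $\sigma\in\R^q$ \emph{compatible} if there are vectors $W_j$, $P_{jk}$, and $T_{jkl}$ in $\R^2$, indexed symmetrically by distinct $j,k,l\in[4]$, such that $W_1,\dots,W_4$ are pairwise linearly independent and
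\begin{equation}\label{eq.system}
  \|W_j\|^2=\frac1{\sigma_j}-1,\qquad W_j\cdot P_{jk}=\frac1{2\sigma_j}-1,\qquad W_j\cdot T_{jkl}+P_{jk}\cdot P_{jl}=\frac1{\sigma_j}-3.
\end{equation}

\begin{lemma}\label{lem.algebra}
  For $q\ge4$, the compatible vectors are not dense in the probability simplex.
\end{lemma}
\begin{proof}
  \emph{Step 1: elimination.} Given a solution of \eqref{eq.system}, write $W_j=\rho_ju_j$ with $u_j=(\cos\theta_j,\sin\theta_j)$, where $\rho_j$ may have either sign. Put $\theta_{kj}:=\theta_k-\theta_j$ and $c_j:=\frac12(\rho_j-\rho_j^{-1})$. The first two equations in \eqref{eq.system} give $u_j\cdot P_{jk}=c_j$ and $u_k\cdot P_{jk}=c_k$, so
  \begin{equation*}
    P_{jk}=c_ju_j+\frac{c_k-c_j\cos\theta_{kj}}{\sin\theta_{kj}}\,u_j^\perp.
  \end{equation*}
  The third equation then reads $-\rho_j\,u_j\cdot T_{jkl}=N_{j;kl}/(\sin\theta_{kj}\sin\theta_{lj})$, where
  \begin{equation*}
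    N_{j;kl}:=(c_k-c_j\cos\theta_{kj})(c_l-c_j\cos\theta_{lj})+(c_j^2+2-\rho_j^2)\sin\theta_{kj}\sin\theta_{lj}.
  \end{equation*}
  Take the dot product of $T_{jkl}$ with the identity $\sin\theta_{lk}\,u_j+\sin\theta_{jl}\,u_k+\sin\theta_{kj}\,u_l=0$, and clear denominators. The result is
  \begin{equation}\label{eq.triple}
    \frac{\sin^2\theta_{kl}}{\rho_j}N_{j;kl}+\frac{\sin^2\theta_{lj}}{\rho_k}N_{k;lj}+\frac{\sin^2\theta_{jk}}{\rho_l}N_{l;jk}=0.
  \end{equation}

  \emph{Step 2: a limit in which the first class dominates.} Suppose that the compatible vectors are dense. Fix distinct positive numbers $\pi_2,\dots,\pi_q$ with sum one. There is a sequence of compatible vectors along which
  \begin{equation*}
    \epsilon:=\sqrt{1-\sigma_1}\to0\quad\text{and}\quad\sigma_k/\epsilon^2\to\pi_k\ \text{ for all }k\ge2.
  \end{equation*}
  From now on $k$ and $l$ are distinct elements of $\{2,3,4\}$. After a rotation, assume that $\theta_1=0$ and $\rho_1>0$. After passing to a subsequence, assume that each $\rho_k$ has a constant sign and that $\theta_k\to\bar\theta_k$. With $x_k=\pm\sqrt{\pi_k}$ according to the sign of $\rho_k$, one has
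  \begin{equation*}
    \rho_1/\epsilon\to1,\qquad\epsilon\rho_k\to1/x_k,\qquad2\epsilon c_1\to-1,\qquad2\epsilon c_k\to1/x_k.
  \end{equation*}
  Thus all of the quantities $\epsilon^2N$ stay bounded, and
  \begin{equation*}
    4\epsilon^2N_{1;kl}\to\frac{D_{kl}}{x_kx_l},\quad\text{where}\quad D_{kl}:=(u_1+x_k\bar u_k)\cdot(u_1+x_l\bar u_l)\ \text{ and }\ \bar u_k:=(\cos\bar\theta_k,\sin\bar\theta_k).
  \end{equation*}
  The nonzero vector $u_1+x_k\bar u_k$ makes an angle of at most $\arcsin|x_k|$ with $u_1$. Since $q\ge4$, one has $x_k^2+x_l^2<1$, so $\arcsin|x_k|+\arcsin|x_l|<\pi/2$. Therefore $D_{kl}>0$. Equation \eqref{eq.triple} for the triple $(1,k,l)$ is
  \begin{equation}\label{eq.first}
    \sin^2\theta_{kl}\,N_{1;kl}=-\frac{\rho_1}{\rho_k}\sin^2\theta_l\,N_{k;l1}-\frac{\rho_1}{\rho_l}\sin^2\theta_k\,N_{l;1k},
  \end{equation}
  and it now gives $|\sin\theta_{kl}|\le C\epsilon(|\sin\theta_k|+|\sin\theta_l|)$.

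  In particular, the limits $\bar\theta_2,\bar\theta_3,\bar\theta_4$ agree modulo $\pi$. Shift the angles by multiples of $\pi$, changing the signs of $\rho_k$ and $x_k$ accordingly, so that all three limits equal one number $\omega$. The numbers $x_2,x_3,x_4$ remain distinct, since their squares are. Let $s:=\sin\theta_2$, which is nonzero because $W_1$ and $W_2$ are independent. The last inequality, together with $\theta_{k2}\to0$ and $|\sin\theta_k|\le|s|+|\theta_{k2}|$, shows that $|\theta_{k2}|\le C'\epsilon|s|$. Hence $\sin\theta_k/s\to1$, and along a further subsequence $(\theta_k-\theta_2)/(\epsilon s)$ converges to a limit $y_k$, with $y_2=0$.

  \emph{Step 3: the contradiction.} One now has
  \begin{equation*}
    4\,\frac{\rho_1}{\rho_k}N_{k;l1}\to x_k\Big(\frac1{x_l}-\frac1{x_k}\Big)\Big(-1-\frac{\cos\omega}{x_k}\Big)=-\frac{(x_k-x_l)(x_k+\cos\omega)}{x_kx_l}.
  \end{equation*}
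  Multiplying \eqref{eq.first} by $4/s^2$ and passing to the limit gives
  \begin{equation}\label{eq.slopes}
    D_{kl}\,(y_k-y_l)^2=(x_k-x_l)^2,\quad\text{with}\quad D_{kl}=1+(x_k+x_l)\cos\omega+x_kx_l.
  \end{equation}
  Next, multiply \eqref{eq.triple} for the triple $(2,3,4)$ by $4x_2x_3x_4/(\epsilon s^2)$ and pass to the limit. Summing over the cyclic permutations $(j,k,l)$ of $(2,3,4)$, one obtains
  \begin{equation*}
    0=\sum(y_k-y_l)^2(x_j-x_k)(x_j-x_l)=\big((x_3-x_2)(y_4-y_2)-(x_4-x_2)(y_3-y_2)\big)^2.
  \end{equation*}
  The three points $(x_k,y_k)$ are therefore collinear, and \eqref{eq.slopes} forces $D_{23}=D_{24}=D_{34}$. However,
  \begin{equation*}
    D_{23}-D_{24}=(x_3-x_4)(x_2+\cos\omega)\quad\text{and}\quad D_{23}-D_{34}=(x_2-x_4)(x_3+\cos\omega).
  \end{equation*}
  Thus $x_2=-\cos\omega=x_3$, which is a contradiction.
\end{proof}

It remains to combine the two parts.

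\begin{proof}[Proof of Theorem~\ref{th.sharp}]
  The map $p\mapsto\sigma(p)$ is continuous, and its image is the set of positive probability vectors. By Lemma~\ref{lem.algebra}, there is an open ball $\Bcal$ on which $\sigma(p)$ is never compatible. Suppose that $z:\Bcal\to\R^2$ is of class $C^{1,\alpha}$ with $\alpha>\alpha_*$ and imitates $\ell$. By Lemma~\ref{lem.independent}, there is $\bar p\in\Bcal$ near which $\partial_1z,\dots,\partial_4z$ are pairwise linearly independent. We work near $\bar p$, with distinct $j,k,l\in[4]$.

  By Lemma~\ref{lem.mixed}, the distribution $\partial_j\partial_kz$ is a bounded function. The chain rule for functions that are Lipschitz in one variable gives, almost everywhere,
  \begin{equation}\label{eq.second}
    \partial_jz\cdot\partial_j\partial_kz=\tfrac12\partial_kh_j\quad\text{and}\quad\partial_kz\cdot\partial_j\partial_kz=\tfrac12\partial_jh_k.
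  \end{equation}
  These two linear equations express $\partial_j\partial_kz\in\R^2$ as a smooth function of $(p,\partial_jz,\partial_kz)$. It is therefore continuous, it is the classical derivative of $\partial_jz$ with respect to $p_k$, and \eqref{eq.second} holds everywhere near $\bar p$.

  The same conclusion for the pairs $(j,l)$ and $(k,l)$ shows that $\partial_jz$ and $\partial_kz$ have continuous derivatives with respect to $p_l$. Hence so does $\partial_j\partial_kz$. This third derivative agrees with the distributional one, so it is symmetric in $j,k,l$. Differentiating \eqref{eq.second} gives
  \begin{equation}\label{eq.third}
    \partial_jz\cdot\partial_j\partial_k\partial_lz+\partial_j\partial_kz\cdot\partial_j\partial_lz=\tfrac12\partial_l\partial_kh_j.
  \end{equation}
  At $\bar p$, define
  \begin{equation*}
    W_j:=\frac{\partial_jz}{\sigma_j},\qquad P_{jk}:=-\frac{\partial_j\partial_kz}{\sigma_j\sigma_k},\qquad T_{jkl}:=\frac{\partial_j\partial_k\partial_lz}{\sigma_j\sigma_k\sigma_l}.
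  \end{equation*}
  By \eqref{eq.dh}, the equations \eqref{eq.imitate}, \eqref{eq.second}, and \eqref{eq.third} become exactly \eqref{eq.system}. Thus $\sigma(\bar p)$ is compatible, which contradicts the choice of $\Bcal$.
\end{proof}

\end{document}
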